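# The Landscape of Implicit Maximum Likelihood Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit maximum likelihood estimation (IMLE) trains a generator by pulling the nearest of $m$ samples towards each of $n$ data examples. It was proposed as a way to avoid mode collapse and vanishing gradients, but its theory has concerned only global minimizers. We prove that both properties hold throughout the function-space landscape of Lipschitz generators once $m$ is of order $n\log n$. Unless the loss is already small, there is either a gradient of inverse polynomial size or a direction of constant negative curvature. This holds for every dataset in every dimension. The same argument gives a local training procedure that covers the data in polynomial time from any initialization. For generators that may be discontinuous, the threshold jumps to $2^n$, up to polynomial factors: a local minimum can recall only about $\log_2 m$ examples, and this is sharp.

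## 1 Introduction

An implicit model produces a sample by drawing $z\sim\mathcal N(0,I)$ and returning $y=T(z)\in\mathbb R^d$. Its likelihood is usually unavailable. Li and Malik (2018) proposed to fit the law $Q$ of $y$ to examples $x_1,\dots,x_n$ by minimizing

$$\mathcal L(Q)=\frac1n\sum_{i=1}^n\mathbb E\min_{j\le m}\|x_i-y_j\|^2,\qquad y_1,\dots,y_m\ \text{i.i.d. from }Q,$$

with $m\ge n$. Objectives of this form now train competitive one-step image generators (Vashist and Li, 2026), and they also appear as best-of-$K$ training (Gladstone et al., 2026).

Li and Malik argued informally that their method avoids three failures of adversarial training: dropped modes, vanishing gradients and instability. These are claims about what training encounters, so they depend on the whole landscape of $\mathcal L$. We ask when they are true.

### 1.1 Challenges in Optimization

The informal argument is that an example keeps pulling until a sample reaches it. The difficulty is that pulls cancel. Many examples can share one nearest sample, which settles at their centroid, while other samples are never selected and receive no gradient. This mechanism produces bad local optima in $k$-means and in Gaussian mixtures (Jin et al., 2016).

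The existing theory of IMLE relates global minimizers of weighted versions of the objective to maximum likelihood (Li and Malik, 2018; Aghabozorgi et al., 2023). The global minimizer as $m\to\infty$ has also been studied in random quantization (Graf and Luschgy, 2000) and under the name variety loss (Thiede and Brahma, 2019). The expected IMLE update is a rank-weighted rule of the kind used in neural gas (Martinetz et al., 1993). Landscape results exist for some adversarial losses (Sun et al., 2020; Becker et al., 2022), but we know of none for IMLE.

General methods for optimizing over measures combine transport with reweighting (Rotskoff et al., 2019; Chizat, 2022; Yan et al., 2023). Their global guarantees start from a measure spread over the whole space, which a polynomial number of particles cannot provide in high dimensions. De Castro et al. (2026) remove this requirement by creating particles at new locations. See also Wang et al. (2026) for the Gaussian mixture likelihood.

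### 1.2 Our Contribution

We show that the answer depends on whether the generator is continuous.

For Lipschitz generators, Theorem 1 bounds the loss by the size of its function-space gradient, except at points of strong negative curvature. The remainder is a polynomial multiple of $(1-1/n)^m$, which is the exponential rate of the global minimum. The theorem assumes nothing about the geometry of the data, and the dimension does not appear. It extends to arbitrary data distributions through their covering numbers. Theorem 2 turns the argument into a polynomial-time training guarantee.

For arbitrary generators, Theorem 3 shows that a local minimum leaves mass at least about $2^{-K}$ near any $n-K$ examples. Theorem 4 shows that this bound is attained. So IMLE has mode-collapsed local minima until $m$ is about $2^n$.

Three ideas in the proofs have precedents. Overloaded centres split under perturbation in deterministic annealing (Rose et al., 1990). Centres that are nearest to no cluster are cheap to delete in local search for $k$-means (Kanungo et al., 2004). Second-order conditions for local minima in the $\infty$-Wasserstein distance were used for interaction energies by Balagué et al. (2013).

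### 1.3 Organization

2. *Local Descent for IMLE:* the local moves and a procedure built from them.
3. *Why Local Minima:* the global optimum and what it leaves open.
4. *Analysis:* the theorems and their hypotheses.
5. *Discussion:* the limits of the results.
6. *Conclusion.*
7. *Appendix:* all proofs.

## 2 Local Descent for IMLE

### 2.1 Intuition

Consider the gap between an example's nearest and second nearest samples, and suppose the nearest sample is far away.

If the gap is small, several samples compete for the example. Adding a little noise to all of them then helps, because the example selects whichever moves towards it.

If the gap is large, some samples are hard to replace. When $m$ is well above $n$, other samples are nearly useless. A continuous generator joins the useful outputs to the useless ones, so usefulness must vary somewhere in between. The gradient of usefulness is exactly the IMLE update, which therefore cannot vanish.

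### 2.2 Definition

Throughout, $n,m\ge2$ and all distributions have finite second moments. We write $\mathbb B(x,\epsilon)$ for a closed ball. Let $x\sim P$ be independent of the samples, where $P$ is the empirical distribution unless stated otherwise. Put

$$R=\min_{j\le m}\|x-y_j\|^2,\qquad R'=\min_{j\le m-1}\|x-y_j\|^2,$$

$$\mathcal L=\mathbb ER,\qquad \mathcal D=\mathbb E\sqrt R,\qquad B=\mathbb E\|x-y_1\|^2 .$$

We call $P$ **$(k,\rho)$-clustered** if it is supported on $k$ balls of radius $\rho$. Every dataset is $(n,0)$-clustered.

**Moving the outputs.** The *slope* of the loss at a generator $T$ is

$$G=\sup_{\mathbb E\|W(z)\|^2\le1}\ \lim_{t\downarrow0}\frac{\mathcal L(T)-\mathcal L(T+tW)}{t}.$$

The expected IMLE gradient at an output $y$ is

$$g(y)=2m\,\mathbb E[\vartheta\,(y-x)].$$

Here $\vartheta\in[0,1]$ is the probability that $x$ selects $y$ over $y_1,\dots,y_{m-1}$, with ties broken uniformly. When ties have probability zero, $G=\|g\|_{L^2(Q)}$.

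**Adding noise.** We say that $Q$ **splits** if, for some orthogonal projection $\Pi\ne0$,

$$\mathcal L\big(Q*\mathcal N(0,t\Pi)\big)\le\mathcal L(Q)-t\operatorname{rank}\Pi\qquad\text{for all small }t>0 .$$

This perturbation is a linear connection from fresh latent coordinates to the output. Its mean squared size is $t\operatorname{rank}\Pi$, so it is a direction of curvature at most $-2$.

**Reweighting.** The *usefulness* of an output $y$, its mean and its variance are

$$U(y)=m\,\mathbb E\big(R'-\|x-y\|^2\big)_+,\qquad \Gamma=\mathbb E_QU,\qquad \mathcal V=\operatorname{Var}_QU .$$

By symmetry, $\Gamma$ is the expected gap between the two smallest squared distances from $x$ to the samples. Multiplying $Q$ by $1+t(U-\Gamma)$ decreases the loss at rate $\mathcal V$.

**Local minima.** We call $Q$ a *local minimum* of radius $\delta_0>0$ if no displacement of its outputs by at most $\delta_0$, deterministic or random, decreases $\mathcal L$. Truncating $W$ or the Gaussian noise shows that a local minimum has $G=0$ and does not split.

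### 2.3 Algorithm

The following procedure applies the three moves to a generator that returns a uniformly random entry of a table. Let $\Omega$ be a compact convex set of diameter at most 1 that contains the data.

> **Algorithm 1: IMLE with reweighting and noise**
>
> Start from any table of $N$ points in $\Omega$, and repeat:
>
> 1. Replace each entry $y$ by $y-g(y)/(2m)$.
> 2. Stop if $\mathcal D\le\epsilon$.
> 3. Give each entry $y$ the weight $1+(U(y)-\Gamma)/(2m)$.
> 4. Draw $N$ entries independently according to these weights. Add independent $\mathcal N(0,\sigma^2I)$ noise to each and project onto $\Omega$. These points form the new table.

All quantities refer to the current table. They can be computed exactly in polynomial time by sorting the entries by their distance to each example. Steps 1 and 3 are the usual two halves of Wasserstein–Fisher–Rao descent.

## 3 Why Local Minima

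The global minimum is easy to locate. If the examples are at least $\Delta$ apart and have diameter at most 1, then

$$\frac{\Delta^2}4\Big(1-\frac1n\Big)^m\le\min_Q\mathcal L(Q)\le\Big(1-\frac1n\Big)^m. \tag{1}$$

The upper bound comes from $Q=P$. The lower bound is Jensen's inequality applied to the masses of the disjoint open balls of radius $\Delta/2$ about the examples.

This says little about training. Although $\mathcal L$ is convex under mixing, mixing $Q$ with $P$ creates mass at distant locations, whereas a small update to a generator moves its outputs a short distance. A guarantee against mode collapse must therefore cover every point at which such updates stall. We use (1) as the benchmark for those points.

## 4 Analysis

The two cases of Section 2.1 become two inequalities. If noise does not help, then $\mathcal D^2$ is at most a multiple of the gap $\Gamma$, up to a gradient term. If some samples are nearly useless, then the mean $\Gamma$ of $U$ is at most a multiple of its standard deviation, up to an exponentially small term. The Gaussian Poincaré inequality bounds that standard deviation by the slope.

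**Theorem 1.** *Let $T$ be $L$-Lipschitz, and suppose its output distribution does not split.*

*(a) For every dataset of $n\le m$ examples, in any dimension,*

$$\mathcal L\le129\,n^2\Big[\sqrt m\,LG+11\,mB\Big(1-\frac1n\Big)^m\Big]+32\,nG^2 .$$

*(b) For every $(k,\rho)$-clustered distribution $P$, with $q=\min\{k,d\}$,*

$$\mathcal D\le41\,q\rho+2G+4\sqrt{q\Big(\sqrt2\,LG+mB\,e^{-(m-2)/(2k)}\Big)} .$$

*Both bounds hold for an arbitrary measurable generator that does not split, with $\sqrt{\mathcal V}$ in place of $LG$.*

To interpret (a), take $B\le1$, $\epsilon<1$ and $m\ge Cn\log(n/\epsilon)$ for a large absolute constant $C$. Every $L$-Lipschitz generator with loss above $\epsilon$ then either splits or satisfies

$$G\ge c\min\Big\{\frac{\epsilon}{n^2\sqrt m\,L},\ \sqrt{\frac\epsilon n}\Big\}$$

for an absolute constant $c>0$.

The hypotheses are mild. Any feedforward net with Lipschitz activations is Lipschitz. The latent dimension is arbitrary, and $Q$ need not have a density. The bound $B\le1$ holds whenever the data and the outputs lie in a set of diameter 1.

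Part (b) allows $m<n$, since only the number of modes matters. It also covers continuous data. Suppose the data and outputs lie in a fixed bounded subset of $\mathbb R^d$, and take $k\approx m/(8\log m)$. If $G=\mathcal V=0$ and $Q$ does not split, then $\mathcal D=O((\log m/m)^{1/d})$. For data with a bounded density, a volume argument shows that this is optimal up to the logarithm.

Part (a) also connects stationary points to maximum likelihood.

**Corollary 1.** *Let $m\ge n$. Suppose $G=\mathcal V=0$ and $Q$ does not split. Then for all $i$ and all $\epsilon>0$,*

$$Q(\mathbb B(x_i,\epsilon))\ge\frac1n-\frac1m\log_+\frac{1500\,n^3mB}{\epsilon^2}.$$

*The hypotheses hold at every global minimum and at every local minimum that has a Lipschitz generator.*

For distinct examples and $m$ well above $n\log n$, all these points are therefore close to the empirical distribution, which is the nonparametric maximum likelihood estimate.

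**Theorem 2.** *Let $0<\epsilon<1$ and $\tau=\epsilon^2/(100d)$. Suppose the data are $(k,\rho)$-clustered with $\rho\le\epsilon/(200d)$, and that $me^{-(m-2)/(2k)}\le\tau$. Take $\sigma^2=\tau^2/(8md)$ and $N\ge8m^3/\tau^2$. From every initial table, Algorithm 1 stops after at most $16m/\tau^2$ full iterations in expectation.*

One may always take $k=n$ and $\rho=0$, and then $m=O(n\log(nd/\epsilon))$ suffices. The initial table may consist of a single repeated point.

We now drop continuity and consider all local minima.

**Theorem 3.** *Suppose the examples are at least $\Delta>0$ apart and have diameter at most 1. Let $Q$ be any local minimum, and let $0<\epsilon\le1$ and $0\le K\le n-1$. For every set $I$ of $n-K$ examples,*

$$Q\Big(\bigcup_{i\in I}\mathbb B(x_i,\epsilon)\Big)\ge2^{-K}-\frac{8n}{m-1}\log\frac m{\Delta\epsilon}.$$

At $K=0$ this is a guarantee of precision: once $m$ is well above $n\log(n/(\Delta\epsilon))$, almost all samples lie near the data. At $K=n-1$ it is a guarantee of recall, but only when $m$ exceeds $2^n$. The next theorem shows that the term $2^{-K}$ cannot be improved.

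**Theorem 4.** *Suppose the examples have diameter at most 1, and let $1\le K\le n-2$ and $\eta>0$. Assume that $\|x_1-x_2\|\ge\eta$ and that*

$$\|x_l-x_j\|\ge\|x_l-x_i\|+\eta\qquad\text{whenever }j>n-K\text{ and }i,l<j. \tag{2}$$

*Then there is a local minimum $Q$ of radius $\eta/8$ with*

$$Q\Big(\bigcup_{j>n-K}\mathbb B(x_j,\eta/8)\Big)\ge1-2^{-K}-\frac9{m-1}\log\frac{200n}{\eta^3}.$$

Condition (2) says that each of the last $K$ examples is an outlier relative to those before it. The arrangement of the remaining examples is otherwise arbitrary. The radius of the local minimum does not shrink as $m$ grows.

**Corollary 2.** *Let $x_i=\frac12\sqrt{1+i/n}\;e_i\in\mathbb R^n$. Call an example recalled if one of the $m$ samples lies within $1/4$ of it. The infimum, over local minima, of the expected number of recalled examples is*

$$\min\{n,\log_2m\}+O(\log n),$$

*uniformly in $m$.*

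For instance, with $m=2^{n/2}$ this dataset has a local minimum that misses about half of the examples. For the same $m$, Theorem 1 shows that any local minimum with a Lipschitz generator has a loss that is doubly exponentially small in $n$.

## 5 Discussion

### 5.1 Does Gradient Descent on a Fixed Network Converge?

We do not prove this. Theorem 1 applies to the functions that networks compute, but its descent directions lie in function space, and a given architecture may be unable to follow them. Some capacity assumption is unavoidable, since a small network may be unable to fit the data at all. Theorem 2 needs no such assumption, but it concerns a table generator and adds two steps to the original algorithm. We have not optimized its polynomial bounds or the factor $q$ in Theorem 1(b).

### 5.2 Is Continuity a Handicap?

For expressivity it is. Fitting separated modes forces a large Lipschitz constant or Jacobian (Salmona et al., 2022), as the Poincaré inequality also shows (Tam et al., 2026). Here the same inequality helps optimization. The few outputs that lie between modes carry the gradient that transfers mass from one mode to another. Theorem 4 shows what can happen when those outputs are absent.

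### 5.3 Does Full Recall Imply Generalization?

No. Our results concern the optimization of the training objective. For a continuous $P$, Theorem 1(b) says that samples come close to the data, and it does not say that $Q$ is close to $P$. Even the optimal sampling density for large $m$ is proportional to $p^{d/(d+2)}$, where $p$ is the data density (Graf and Luschgy, 2000).

## 6 Conclusion

With about $n\log n$ samples, the IMLE objective has no bad local minima among Lipschitz generators, and its function-space gradient cannot vanish at high loss unless noise gives descent. Local training with reweighting and noise covers the data in polynomial time. Without continuity or reweighting, local optimality still guarantees precision, but it guarantees the recall of only about $\log_2m$ examples.

## References

- Aghabozorgi, M., Peng, S. and Li, K. Adaptive IMLE for few-shot pretraining-free generative modelling. *ICML*, 2023.
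- Balagué, D., Carrillo, J. A., Laurent, T. and Raoul, G. Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209, 2013.
- Becker, E., Pandit, P., Rangan, S. and Fletcher, A. Instability and local minima in GAN training with kernel discriminators. arXiv:2208.09938, 2022.
- Boucheron, S., Lugosi, G. and Massart, P. *Concentration Inequalities*. Oxford, 2013.
- Chizat, L. Sparse optimization on measures with over-parameterized gradient descent. *Math. Program.* 194, 2022.
- De Castro, Y., Gadat, S. and Marteau, C. Fast Spawn&Prune (FS&P): global convergence of stochastic conic particle gradient descent via birth/death process. arXiv:2605.19784, 2026.
- Gladstone, A., Ji, H. and Du, Y. Explorative modeling: unlocking a third pretraining axis and end-to-end generation. arXiv:2607.27372, 2026.
- Graf, S. and Luschgy, H. *Foundations of Quantization for Probability Distributions*. Springer, 2000.
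- Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. and Jordan, M. Local maxima in the likelihood of Gaussian mixture models. *NIPS*, 2016.
- Kanungo, T., Mount, D., Netanyahu, N., Piatko, C., Silverman, R. and Wu, A. A local search approximation algorithm for $k$-means clustering. *Comput. Geom.* 28, 2004.
- Li, K. and Malik, J. Implicit maximum likelihood estimation. arXiv:1809.09087, 2018.
- Martinetz, T., Berkovich, S. and Schulten, K. "Neural-gas" network for vector quantization and its application to time-series prediction. *IEEE Trans. Neural Netw.* 4, 1993.
- Rose, K., Gurewitz, E. and Fox, G. Statistical mechanics and phase transitions in clustering. *Phys. Rev. Lett.* 65, 1990.
- Rotskoff, G., Jelassi, S., Bruna, J. and Vanden-Eijnden, E. Global convergence of neuron birth-death dynamics. arXiv:1902.01843, 2019.
- Rudin, W. *Real and Complex Analysis*, 3rd edition. McGraw-Hill, 1987.
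- Salmona, A., De Bortoli, V., Delon, J. and Desolneux, A. Can push-forward generative models fit multimodal distributions? *NeurIPS*, 2022.
- Sun, R., Fang, T. and Schwing, A. Towards a better global loss landscape of GANs. arXiv:2011.04926, 2020.
- Tam, E., Liu, Q., Engelhardt, B. and Bai, R. Intrinsic gradient barriers in pushforward deep generative models. arXiv:2610.34484, 2026.
- Thiede, L. and Brahma, P. Analyzing the variety loss in the context of probabilistic trajectory prediction. arXiv:1907.10178, 2019.
- Vashist, C. and Li, K. ROMS-IMLE: a minimalist approach to competitive single-step generative modelling. arXiv:2607.19332, 2026.
- Wang, X., Jiang, Z., Li, Z., Liu, M., Wang, Y. and Yang, J. Convergence and global optimality of Wasserstein–Fisher–Rao descent for Gaussian mixtures. arXiv:2611.14428, 2026.
- Yan, Y., Wang, K. and Rigollet, P. Learning Gaussian mixtures using the Wasserstein–Fisher–Rao gradient flow. arXiv:2301.01766, 2023.

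## 7 Appendix

Let $F_x(s)=Q(\|y-x\|^2\le s)$ and $\bar F_x=1-F_x$. Integrating tail probabilities gives

$$U(y)=m\,\mathbb E_x\int_{\|y-x\|^2}^\infty\bar F_x(s)^{m-1}ds,\qquad\Gamma=\mathbb E_x\int_0^\infty mF_x(s)\bar F_x(s)^{m-1}ds. \tag{3}$$

The function $U$ is bounded and Lipschitz, and $\mathbb E[R\mid y_m=y]=\mathbb ER'-U(y)/m$. Hence, whenever $Q+t\mu$ is a distribution for small $t\ge0$,

$$\frac{d}{dt}\mathcal L(Q+t\mu)\Big|_{t=0}=-\int U\,d\mu. \tag{4}$$

Let $J$ be the set of indices of the samples nearest to $x$, and let $j^*$ be uniform on $J$. By dominated convergence,

$$\lim_{t\downarrow0}\frac{\mathcal L(T)-\mathcal L(T-tW)}t=2\,\mathbb E\max_{j\in J}\langle y_j-x,W(z_j)\rangle. \tag{5}$$

We also use the elementary inequality

$$1-a+\delta\ge e^\delta(1-a)\qquad(0\le\delta\le a\le1), \tag{6}$$

which follows from $(1-a+\delta)(1-\delta)\ge1-a$.

Lemmas 1–4 serve Theorems 1 and 2. Lemmas 5 and 6 serve Theorem 3.

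**Lemma 1.** *If $T$ is $L$-Lipschitz, then $\sqrt{\mathcal V}\le LG$.*

*Proof.* The right side of (5) is at least

$$2\,\mathbb E\langle y_{j^*}-x,W(z_{j^*})\rangle=\mathbb E\langle g(T(z)),W(z)\rangle .$$

The function $g$ is bounded by $2m\,\mathbb E\sqrt{R'}$. Taking $W$ proportional to $g\circ T$ gives $G\ge\|g\|_{L^2(Q)}$.

Fix $x,y_1,\dots,y_{m-1}$. The function $z\mapsto(R'-\|T(z)-x\|^2)_+$ is $2L\sqrt{R'}$-Lipschitz. Its gradient is $-2\vartheta\,DT(z)^\top(T(z)-x)$ almost everywhere. The value of $\vartheta$ at ties is irrelevant, because the gradient of the locally Lipschitz function $\|T(z)-x\|^2$ vanishes almost everywhere on each of its level sets. Averaging and using Fubini's theorem,

$$\nabla(U\circ T)=-DT^\top(g\circ T)\quad\text{almost everywhere.}$$

The Gaussian Poincaré inequality states that $\operatorname{Var}\phi(z)\le\mathbb E\|\nabla\phi(z)\|^2$ for Lipschitz $\phi$ (Boucheron et al., 2013). With $\phi=U\circ T$ it gives $\mathcal V\le L^2\|g\|^2_{L^2(Q)}\le L^2G^2$. ∎

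**Lemma 2.** *If $P$ is $(k,\rho)$-clustered, then for every $Q$ and every $0<\kappa<1$,*

$$\Gamma\le\frac{4\rho(\mathcal D+\rho)}\kappa+\sqrt{\frac{\mathcal V}\kappa}+mB\Big(1-\frac{1-\kappa}k\Big)^{m-2}.$$

*Proof.* Put $u=(1-\kappa)/k$. For each cluster centre $c$, let $r_c$ be the least radius with $Q(\mathbb B(c,r_c))\ge u$. The corresponding open ball has mass at most $u$. So the set

$$S=\{y:\|y-c\|\ge r_c\text{ for all centres }c\}$$

has $Q(S)\ge\kappa$.

Choose a centre $c=c(x)$ within $\rho$ of $x$. Let $E$ be the event that one of $y_1,\dots,y_{m-1}$ lies in $\mathbb B(c,r_c)$. Since $R'\le\|x-y_1\|^2$, and $E^c$ requires the other $m-2$ samples to miss this ball,

$$\mathbb E[R'1_{E^c}]\le B(1-u)^{m-2}.$$

If $E$ occurs and $y_m\in S$, then $\sqrt{R'}\le\rho+r_c\le2\rho+\|x-y_m\|$. In that case

$$(R'-\|x-y_m\|^2)_+\le4\rho\,(\|x-y_m\|+\rho)\,1\{\|x-y_m\|^2<R'\}.$$

Multiply by $m$, take expectations and use the symmetry of the samples. This gives

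$$\mathbb E_Q[U1_S]\le4\rho(\mathcal D+\rho)+Q(S)\,mB(1-u)^{m-2}.$$

By Cauchy–Schwarz, $\Gamma\,Q(S)\le\mathbb E_Q[U1_S]+\sqrt{\mathcal V\,Q(S)}$. Divide by $Q(S)$. ∎

**Lemma 3.** *Let $\Pi$ be an orthogonal projection of rank $q\ge1$, and let $Q_t=Q*\mathcal N(0,t\Pi)$. Let $y_t^*$ be the nearest to $x$ of $m$ samples from $Q_t$. For $t>0$ we have $\frac d{dt}\mathcal L(Q_t)=q-2\Lambda_t$, where $\Lambda_t\ge0$ and*

$$\sqrt{\Lambda_t\,\Gamma(Q_t)}\ge\tfrac12\mathcal D(Q_t)-\mathbb E\|(I-\Pi)(y_t^*-x)\| .$$

*Proof.* Write a sample from $Q_t$ as $y=y^0+\sigma\Pi\xi$, with $y^0\sim Q$, $\xi$ standard Gaussian and $\sigma=\sqrt t$. Given $x$, the variable $S=\|y-x\|^2$ has a density $f$. Let $F$ be its distribution function, and put $\bar F=1-F$ and $w=\bar F^{m-1}$. Ties have probability zero, so differentiation under the expectation gives

$$\frac d{d\sigma}\mathcal L(Q_t)=2m\,\mathbb E\big[\langle y-x,\Pi\xi\rangle\,w(S)\big].$$

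Use orthonormal coordinates $i=1,\dots,q$ on the range of $\Pi$. As a function of $\xi_i$, the quantity $(y-x)_i\,w(S)$ is locally absolutely continuous and grows at most linearly. Its derivative is

$$\sigma\big[w(S)+2(y-x)_i^2\,w'(S)\big],$$

which is at most $\sigma$. Gaussian integration by parts is therefore justified by monotone convergence. Since $\mathbb Ew(S)=1/m$, we obtain $\frac d{dt}\mathcal L(Q_t)=q-2\Lambda_t$ with

$$\Lambda_t=m(m-1)\,\mathbb E\big[\|\Pi(y-x)\|^2\,\bar F(S)^{m-2}f(S)\big].$$

By (3), $\Gamma(Q_t)\ge\mathbb E[mF(S)\bar F(S)^{m-1}/f(S)]$. In the Cauchy–Schwarz inequality the density cancels:

$$\sqrt{\Lambda_t\Gamma(Q_t)}\ge\mathbb E\Big[m\bar F(S)^{m-1}\sqrt{\tfrac{(m-1)F(S)}{\bar F(S)}}\ \|\Pi(y-x)\|\Big].$$

Given $x$, the factor $m\bar F(S)^{m-1}$ is the density of $y_t^*$ with respect to $Q_t$. Also $(m-1)F/\bar F\ge1-\bar F^{m-1}$. The right side is thus at least $\mathbb E[\omega\|\Pi(y_t^*-x)\|]$, where

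$$\omega=\sqrt{1-\bar F(\|y_t^*-x\|^2)^{m-1}}\in[0,1].$$

Given $x$, the variable $v=\bar F(\|y_t^*-x\|^2)^m$ is uniform on $[0,1]$. Hence

$$\mathbb E[\omega\mid x]\ge\int_0^1\sqrt{1-\sqrt v}\,dv=\frac8{15}>\frac12 .$$

Since $\omega$ is a nondecreasing function of $\|y_t^*-x\|$, Chebyshev's association inequality gives $\mathbb E[\omega\|y_t^*-x\|]\ge\frac12\mathcal D(Q_t)$. The triangle inequality and $\omega\le1$ complete the proof. ∎

**Lemma 4.** *If $P$ is $(k,\rho)$-clustered, $q=\min\{k,d\}$ and $Q$ does not split, then*

$$\mathcal D\le2\sqrt{q\Gamma}+4\rho+G .$$

*Proof.* Let $A$ be an affine subspace of dimension $q$ that contains the centres, and let $\Pi$ project onto its direction. Let $\nu(y)$ be the unit normal pointing from $A$ to $y$, with $\nu=0$ on $A$. Then $\langle y-x,\nu(y)\rangle\ge\operatorname{dist}(y,A)-\rho$. Taking $W=\nu\circ T$ in (5) gives

$$\mathbb E\max_{j\in J}\operatorname{dist}(y_j,A)\le\rho+G/2 .$$

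Realize the samples from $Q_t$ as $y_j+\sqrt t\,\Pi\xi_j$. The noise does not change distances to $A$, and for each outcome the selected index lies in $J$ once $t$ is small. The reverse Fatou lemma gives

$$\limsup_{t\downarrow0}\mathbb E\|(I-\Pi)(y_t^*-x)\|\le2\rho+G/2 .$$

The quantities $\mathcal L(Q_t)$, $\mathcal D(Q_t)$ and $\Gamma(Q_t)$ are continuous at $t=0$ by dominated convergence. Since $Q$ does not split, the mean value theorem provides a sequence $t\downarrow0$ along which $\frac d{dt}\mathcal L(Q_t)>-q$, that is, $\Lambda_t<q$. Pass to the limit in Lemma 3 along this sequence. ∎

For the results on local minima, put $M=m-1$ and

$$r_i=\|y-x_i\|,\quad u_i(r)=Q(\mathbb B(x_i,r)),\quad w_i=(1-u_i)^M,\quad H_i(r)=\int_r^\infty2t\,w_i(t)\,dt .$$

By (3), $U(y)=\frac mn\sum_iH_i(r_i)$. Define the share of example $i$ in the output $y$, and its mean, by

$$\gamma_i(y)=\frac{w_i(r_i)}{\sum_jw_j(r_j)},\qquad a_i=\mathbb E_Q\gamma_i .$$

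In the next two lemmas, the data and $Q$ are as in Theorem 3.

**Lemma 5.** *Each $u_i$ is absolutely continuous with $u_i(0)=0$, and $r_i\le1$ almost surely. For every Borel function $\psi\ge0$,*

$$\mathbb E_Q[\gamma_i\,\psi(r_i)]\le\frac1M\int_0^1\psi(r)\,(1-u_i(r))\,\frac{dr}r. \tag{7}$$

*Moreover, $r\,w_i(r)\le(1-a_i)^M$ for $0<r\le1$.*

*Proof.* Let $y\in\operatorname{supp}Q$, and let $y'$ be close to $y$. Move a fraction of the mass in a small ball about $y$ to $y'$. By (4) and the continuity of $U$, we get $U(y')\le U(y)$. So every point of the support is a local maximum of $U$.

Suppose $r=r_i>0$ at such a point, and let $e=(y-x_i)/r$. For small $h>0$,

$$U(y+he)+U(y-he)-2U(y)\le0 .$$

The function $s\mapsto H_j(\sqrt s)$ is convex, with right derivative $-w_j(\sqrt s)$. The squared distances from $y\pm he$ to $x_j$ average to $r_j^2+h^2$. So the second difference of the $j$th term is at least $-2h^2w_j(r_j)$. Using this for $j\ne i$ and computing the $i$th term exactly, we obtain

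$$r\int_0^h\big[w_i(r-t)-w_i(r+t)\big]dt\le\int_0^ht\big[w_i(r-t)+w_i(r+t)\big]dt+h^2\sum_{j\ne i}w_j(r_j). \tag{8}$$

The right side is $O(h^2)$, so $u_i$ has no jump at any $r>0$. An atom of $Q$ at $x_i$ would give such a jump to another $u_j$, so $u_i(0)=0$.

Thus $u_i$ is continuous, and $u_i(r_i)$ is uniform on $[0,1]$ under $Q$. In particular, all the $w_i(r_i)$ are positive almost surely. Also $U$ is continuously differentiable. The condition $\nabla U(y)=0$ reads $y=\sum_j\gamma_j(y)x_j$, which gives $r_i\le1$.

The symmetric derivative of a finite Borel measure on $\mathbb R$ equals its density Lebesgue almost everywhere, and is infinite almost everywhere with respect to its singular part (Rudin, 1987, Chapter 7). Apply this to the measure $-dw_i=M(1-u_i)^{M-1}du_i$, which has the same null sets as $du_i$. Inequality (8) excludes an infinite derivative, so $u_i$ has a density $f_i$.

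Divide (8) by $h^2$ and let $h\downarrow0$. Almost surely $r_i|w_i'(r_i)|\le\sum_jw_j(r_j)$, which is equivalent to

$$\gamma_i(y)\le\frac{1-u_i(r_i)}{M\,r_i\,f_i(r_i)} .$$

Multiplying by $\psi(r_i)$ and integrating proves (7).

Finally, fix $r$. For $r\le t\le1$ put

$$\phi(t)=1-u_i(r)-\mathbb E_Q[\gamma_i1\{r<r_i\le t\}].$$

Then $\phi(t)\ge1-u_i(t)$. By (7), $\phi$ is absolutely continuous and $\phi'(t)\ge-\phi(t)/(Mt)$ almost everywhere. So $t^{1/M}\phi(t)$ is nondecreasing, and

$$r^{1/M}(1-u_i(r))\le\phi(1)\le1-a_i .\qquad∎$$

The next lemma says that, as seen from another example, almost none of the mass belonging to $x_j$ appears until a mass of about $a_j$ has already appeared.

**Lemma 6.** *Let $\delta=\frac2M\log\frac m\Delta$. For $l\ne j$,*

$$\mathbb E_Q\big[\gamma_j\,1\{u_l(r_l)\le a_j-\delta\}\big]\le\frac{4+\log(2/\Delta)}M .$$

*Proof.* We may assume $\delta\le a_j$, so that $1/m\le\delta\le1$. By (7), the outputs with $r_j>\Delta/2$ contribute at most $\log(2/\Delta)/M$. All other outputs have $r_l\ge\Delta/2$.

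On the event in the statement, (6) gives

$$w_l(r_l)\ge(1-a_j+\delta)^M\ge\max\{e^{M\delta}(1-a_j)^M,\ \delta^M\}.$$

Put $\ell=\|x_j-x_l\|$, so that $r_j\ge|r_l-\ell|$. By the last assertion of Lemma 5,

$$\gamma_j=\gamma_l\,\frac{w_j(r_j)}{w_l(r_l)}\le\gamma_l\min\Big\{\frac{e^{-M\delta}}{|r_l-\ell|},\ \delta^{-M}\Big\}.$$

Now apply (7) with index $l$. The remaining contribution is at most

$$\frac4{M\Delta}\int_0^1\min\Big\{\frac{e^{-M\delta}}t,\ \delta^{-M}\Big\}dt=\frac{4e^{-M\delta}}{M\Delta}\Big(1+M\delta+M\log\frac1\delta\Big).$$

Here $e^{-M\delta}=\Delta^2/m^2$, and the last factor is at most $m+m\log m\le m^2$. So this contribution is at most $4/M$. ∎

We turn to the main results.

**Proof of Theorem 1.** By Lemma 1, it suffices to prove the bounds with $\sqrt{\mathcal V}$ in place of $LG$.

(a) Let $\mathcal L_i,\mathcal D_i,\Gamma_i$ be the values conditional on $x=x_i$. Let $s_i$ be the least $s$ with $F_{x_i}(s)\ge1/m$. For $s\ge s_i$ we have $\bar F_{x_i}^m\le mF_{x_i}\bar F_{x_i}^{m-1}$. By (3),

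$$\mathcal L_i=\int_0^\infty\bar F_{x_i}(s)^m\,ds\le s_i+\Gamma_i .$$

Also $\mathcal D_i\ge(1-1/m)^m\sqrt{s_i}\ge\sqrt{s_i}/4$. Since $\frac1n\sum_i\mathcal D_i^2\le n\mathcal D^2$, averaging gives $\mathcal L\le16n\mathcal D^2+\Gamma$.

Lemma 4 with $k=n$ and $\rho=0$ gives $\mathcal D^2\le8n\Gamma+2G^2$. Hence

$$\mathcal L\le129n^2\Gamma+32nG^2 .$$

Apply Lemma 2 with $\kappa=(n-1)/m$. Then $1-\frac{1-\kappa}n=(1-\frac1n)(1+\frac1m)$, so

$$\Gamma\le\sqrt{m\mathcal V}+4e\,mB(1-1/n)^m .$$

Since $4e<11$, part (a) follows.

(b) Put $\mathcal E=\sqrt{2\mathcal V}+mBe^{-(m-2)/(2k)}$. Lemma 2 with $\kappa=1/2$ gives $\Gamma\le8\rho(\mathcal D+\rho)+\mathcal E$. By Lemma 4 and the inequality of arithmetic and geometric means,

$$\mathcal D\le16q\rho+\tfrac12(\mathcal D+\rho)+2\sqrt{q\mathcal E}+4\rho+G .$$

Rearranging gives $\mathcal D\le(32q+9)\rho+2G+4\sqrt{q\mathcal E}$. ∎

**Proof of Corollary 1.** Suppose $Q(\mathbb B(x_i,\epsilon))=1/n-\delta$ with $\delta>0$. By (6) and Theorem 1(a),

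$$\frac{\epsilon^2}n\,e^{m\delta}\Big(1-\frac1n\Big)^m\le\mathcal L\le1500\,n^2mB\Big(1-\frac1n\Big)^m,$$

which is the claimed bound on $\delta$. Local minima have $G=0$ and do not split. We have $\mathcal V=0$ at a global minimum by (4), and at a local minimum with a Lipschitz generator by Lemma 1. ∎

**Proof of Theorem 2.** We bound the effect of each step on the loss.

*The gradient step.* Step 1 replaces each entry by a convex combination of itself and the examples, so the table stays in $\Omega$. Put $W=-g/(2m)$. Keeping the old matching bounds the new loss by

$$\mathcal L+\mathbb E_Q\langle g,W\rangle+m\,\mathbb E_Q\|W\|^2\le\mathcal L .$$

*Reweighting.* Let $Q$ be the distribution after step 1, and suppose $\mathcal D=\mathcal D(Q)>\epsilon$. Put $h=(U-\Gamma)/(2m)$ and $\tilde Q=(1+h)Q$. We have $0\le U\le m$ and $\Gamma\le1$. So $\tilde Q$ is a distribution, and $a:=m\,\mathbb E_Qh^2=\mathcal V/(4m)\le1/4$.

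Expand the product in

$$\mathcal L(\tilde Q)=\mathbb E\Big[R\prod_{j\le m}(1+h(y_j))\Big].$$

The linear terms contribute $-\mathcal V/(2m)$. The products of two or more factors $h(y_j)$ are orthogonal, so their sum has squared $L^2$ norm $(1+a/m)^m-1-a\le a^2$. Since $0\le R\le1$,

$$\mathcal L(\tilde Q)\le\mathcal L(Q)-\frac{\mathcal V}{4m}. \tag{9}$$

*Noise.* Let $\tilde Q_t=\tilde Q*\mathcal N(0,tI)$. We claim that

$$\mathcal L(\tilde Q_{\sigma^2})\le\mathcal L(Q)-d\sigma^2. \tag{10}$$

Suppose first that $\mathcal V\ge\tau^2$. Then (9) gains at least $2d\sigma^2$, while the noise costs at most $d\sigma^2$ by Lemma 3. This proves (10).

Suppose instead that $\mathcal V<\tau^2$. The total variation distance between $\tilde Q^{\otimes m}$ and $Q^{\otimes m}$ is at most $\frac12\sqrt{e^a-1}\le\tau$. So reweighting changes $\mathcal D$ and $\Gamma$ by at most $\tau$ each.

For $t\le\sigma^2$, the largest norm $Z$ of the $m$ noise vectors satisfies $\mathbb EZ^2\le md\sigma^2=\tau^2/8$. The noise changes each distance by at most $Z$. It changes each squared distance, and hence each of their order statistics, by at most $2Z+Z^2$. Therefore

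$$\mathcal D(\tilde Q_t)\ge\mathcal D-2\tau\ge0.98\,\mathcal D,\qquad\Gamma(\tilde Q_t)\le\Gamma(Q)+3\tau .$$

Lemma 2 with $\kappa=1/2$ and $B\le1$ now gives

$$\Gamma(\tilde Q_t)\le8\rho(\mathcal D+\rho)+6\tau\le0.14\,\mathcal D^2/d .$$

Lemma 3 with $\Pi=I$ yields $\Lambda_t\ge d$. So $\frac d{dt}\mathcal L(\tilde Q_t)\le-d$ on $(0,\sigma^2]$. Together with (9), this proves (10).

*Projection and resampling.* Projection onto $\Omega$ increases no distance to an example. The entries of the new table are i.i.d. from the projected distribution. Among $m$ draws from the table, an index repeats with probability at most $\binom m2/N\le d\sigma^2/2$. Conditional on no repeat, the draws are i.i.d. from the projected distribution. So resampling raises the expected loss by at most $d\sigma^2/2$.

Every full iteration thus lowers the conditional expected loss by at least $d\sigma^2/2=\tau^2/(16m)$. The loss lies in $[0,1]$, so summing over iterations bounds their expected number by $16m/\tau^2$. ∎

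**Proof of Theorem 3.** Relabel the examples so that $a_1\le\dots\le a_n$. Put $A_k=a_1+\dots+a_k$, so that $A_n=1$. Take $\delta$ as in Lemma 6, and let

$$\zeta=\delta+\frac nM\Big(4+\log\frac2\Delta\Big).$$

Fix $k\ge2$. Since $u_1(r_1)$ is uniform, the event $E=\{u_1(r_1)\le a_k-\delta\}$ has $Q(E)\ge a_k-\delta$. Write $Q(E)=\sum_j\mathbb E_Q[\gamma_j1_E]$. Bound the terms with $j<k$ by $a_j$, and those with $j\ge k$ by Lemma 6 with $l=1$. The result is

$$a_k\le A_{k-1}+\zeta .$$

Hence $A_k+\zeta\le2(A_{k-1}+\zeta)$, and so $A_{n-K}\ge2^{-K}-\zeta$. By (7),

$$Q\Big(\bigcup_{i\in I}\mathbb B(x_i,\epsilon)\Big)\ge\sum_{i\in I}\mathbb E_Q[\gamma_i1\{r_i\le\epsilon\}]\ge A_{n-K}-\frac nM\log\frac1\epsilon .$$

With $\lambda=\log(m/(\Delta\epsilon))\ge\log2$, the total error is at most $(2\lambda+4n+n\lambda)/M\le8n\lambda/M$. ∎

**Proof of Theorem 4.** Put $\delta=M^{-1}\log(200n/\eta^3)$. If $8\delta>1$, the mass bound is trivial and any global minimum will do. One exists, because it suffices to minimize over distributions on the convex hull of the data.

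Otherwise, replace $K$ by $\min\{K,\lfloor\log_2(1/(4\delta))\rfloor\}$. This preserves (2) and increases $2^{-K}$ by at most $8\delta$. It now suffices to assume $2^{-K}\ge4\delta$ and to prove the mass bound $1-2^{-K}-\delta$.

*Construction.* Let $C_0$ be the convex hull of $x_1,\dots,x_{n-K}$. For $1\le k\le K$, let $C_k=\{x_{n-K+k}\}$. By (2) and convexity, these sets are at distance at least $\eta$ from one another. Let $C_k^+$ be the closed $\eta/4$-neighbourhood of $C_k$. Put

$$c=2^{-K}(1-\delta)\ge3\delta,\qquad b_0=c+\delta,\qquad b_k=2^{k-1}c\quad(1\le k\le K).$$

These masses sum to 1, and for $j>k\ge1$ and all $k\ge 1$ respectively they satisfy

$$b_j\ge b_k+\delta;\qquad b_0+\dots+b_{k-1}=b_k+\delta,\qquad b_k\ge b_0/2+\delta. \tag{11}$$

Let $Q$ minimize $\mathcal L$ subject to $Q(C_k^+)=b_k$ for all $k$. A minimizer exists by weak compactness. By (4), each support point in $C_k^+$ maximizes $U$ over $C_k^+$.

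We show that every such point $y$ is within $\eta/8$ of $C_k$. Displacements of size at most $\eta/8$ then preserve the constraints, so $Q$ is a local minimum of that radius. Since $b_0\le2^{-K}+\delta$, this will prove the theorem.

All distances from the examples to $C_k^+$ are at most $5/4$. So on this convex set, $y\mapsto H_i(r_i)$ is Lipschitz with constant $3\sup_{C_k^+}w_i(r_i)$. Let $t=\operatorname{dist}(y,C_k)$.

*The case $k\ge1$.* Let $j=n-K+k$. We have $w_j\ge(1-b_k)^M$ on $[0,\eta/4]$.

For $i<j$, condition (2) shows that all of $C_0^+,\dots,C_{k-1}^+$ are closer to $x_i$ than any point of $C_k^+$ is. For $i>j$, the same is true of the neighbourhood of $x_i$ itself. By (11), throughout $C_k^+$ and for all $i\ne j$,

$$w_i(r_i)\le(1-b_k-\delta)^M\le e^{-M\delta}(1-b_k)^M .$$

Therefore

$$0\ge\tfrac nm\big(U(x_j)-U(y)\big)\ge(1-b_k)^M\big(t^2-3ne^{-M\delta}t\big).$$

This gives $t\le3\eta^3/200\le\eta/8$.

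*The case $k=0$.* Put

$$\alpha=(1-b_0/2)^M,\qquad\beta=ne^{-M\delta}\alpha=\frac{\alpha\eta^3}{200},\qquad\bar w=\sum_{i\le n-K}w_i(r_i).$$

By the last inequality in (11), the sum of the $K$ outlier terms $H_j(r_j)$ is $3\beta$-Lipschitz on $C_0^+$.

The open balls of radius $\eta/2$ about $x_1$ and $x_2$ are disjoint, and they miss every $C_k^+$ with $k\ge1$. So one of them, say the first, has mass at most $b_0/2$. Then $w_1\ge\alpha$ on $[0,\eta/2)$. Since the $w_i$ are nonincreasing and the data have diameter at most 1,

$$H_1(0)-H_1(r_1)\ge\frac{\alpha\eta^2}4-w_1(r_1),\qquad H_i(\|x_1-x_i\|)-H_i(r_i)\ge-w_i(r_i).$$

The inequality $U(x_1)\le U(y)$ therefore gives

$$\bar w\ge\frac{\alpha\eta^2}4-4\beta\ge\frac{\alpha\eta^2}8 .$$

Let $y'$ be the projection of $y$ onto $C_0$. For $i\le n-K$ we have $\|y'-x_i\|^2\le r_i^2-t^2$. Hence

$$0\ge\tfrac nm\big(U(y')-U(y)\big)\ge\bar w\,t^2-3\beta t .$$

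It follows that $t\le24\eta/200<\eta/8$. ∎

**Proof of Corollary 2.** All pairwise distances lie in $[1/\sqrt2,1]$, so the balls $\mathbb B(x_i,1/4)$ are disjoint. Condition (2) holds with $\eta=1/(8n)$ for every $K\le n-2$.

For the upper bound, we may assume that $K=\lceil\log_2m\rceil\le n-2$, since otherwise the trivial bound $n$ suffices. At the local minimum of Theorem 4, the expected number of samples outside the $K$ outlier balls is $O(\log n)$. Each such sample recalls at most one example, and the other samples recall only outliers. So the expected number of recalled examples is at most $\log_2m+O(\log n)$.

For the lower bound, put $\zeta=8n\log(6m)/(m-1)$. This bounds the error in Theorem 3 at $\epsilon=1/4$. If $2\zeta>1$, then $\log_2m=O(\log n)$ and there is nothing to prove. Otherwise, take the largest $K\le n-1$ with $2^{-K}\ge2\zeta$.

By Theorem 3, the balls other than the $K$ heaviest have total mass at least $\zeta$. So at least $K+1$ balls have mass at least $\zeta/n$. Each of them is missed by all $m$ samples with probability at most $m^{-8}$, so at least $K$ examples are recalled in expectation. Finally,

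$$K+1\ge\min\Big\{n,\ \log_2\frac1{2\zeta}\Big\}\ge\min\{n,\log_2m\}-O(\log n).$$

The last step is immediate for $m\le2^n$, and it extends to larger $m$ because $\zeta$ decreases in $m$. ∎
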